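# A Smoothed Polynomial Pivot Bound for the Reverse Polar Cut Generating Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract** The Reverse Polar Cut Generating Linear Program (RP-CGLP) separates a fractional vertex $\bar x$ with a cut that supports the disjunctive hull where the segment from $\bar x$ to a given point $p$ first meets it. For a split disjunction, the cut can be sought by pivoting in the simplex tableau of the linear relaxation. The guarantee, however, requires an optimal basis, and no polynomial bound on the number of pivots was known. We prove such a bound in a smoothed model. The body of a suitably scaled optimal tableau is arbitrary, and only its right-hand side and the row of the split variable receive noise of size $\sigma$. The point $p$ is fixed in advance and has positive nonbasic coordinates. When $p$ lies in the hull, a deterministic rule almost surely improves the cut at every pivot and stops at the unique optimal cut, which defines a facet. The expected number of pivots is polynomial in the number of rows, $1/\sigma$, the distance from $\bar x$ to $p$, and the inverse fractionality of $\bar x$. For bounded instances without noise, a randomized variant gives a valid cut that is supporting up to a tolerance $\eta$, with a pivot bound polynomial in the number of rows and the ratio of the radius to $\eta$. The deterministic rule is exponential in the worst case.

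**Keywords** cutting planes · lift-and-project · simplex method · smoothed analysis

## 1 Introduction

Consider a Mixed Integer Linear Program (MILP) whose Linear Program (LP) relaxation has feasible set $\{x:\tilde Ax\ge\tilde b\}$, including the bounds $0\le x_k\le1$ of a binary variable $x_k$. Let $\bar x$ be an optimal vertex with $0<\bar x_k<1$. Lift-and-project (Balas et al., 1993) cuts off $\bar x$ with an inequality valid for the disjunctive hull $\mathrm P^k$, the convex hull of the points of the relaxation with $x_k\in\{0,1\}$.

The inequality is selected by a Cut Generating Linear Program (CGLP). Given $p\in\mathrm P^k$, Serra (2020) selects it with the RP-CGLP:

$$
\begin{array}{ll}
\min & \alpha^Tp-\beta\\
\text{s.t.} & \alpha=\tilde A^Tu-u_0e_k=\tilde A^Tv+v_0e_k\\
& \beta=\tilde b^Tu=\tilde b^Tv+v_0\\
& \beta-\alpha^T\bar x=1,\qquad u,v,u_0,v_0\ge0 .
\end{array}
$$

He proves that an optimal cut $\alpha^Tx\ge\beta$ is active at the first point of $\mathrm P^k$ on the segment from $\bar x$ to $p$. When $\mathrm P^k$ is full-dimensional, he also describes the cut as a combination of facets (his Theorems 1 and 2). Conforti and Wolsey (2019) show that a formulation of this kind almost surely gives a facet or an improper face.

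Because the CGLP is much larger than the LP, it is usually handled by the method of Balas and Perregaard (2003). That method starts with the Gomory cut and improves it by pivoting among feasible and infeasible bases of the LP. Theorem 3 of Serra (2020) supplies the reduced costs needed to do so for the RP-CGLP.

These results leave a gap. The geometric guarantee concerns an optimal basis, and nothing is said about how soon pivoting reaches one. Although the CGLP can be solved in polynomial time by other means, we know of no polynomial bound for the tableau method, either in the worst case or under perturbation.

### 1.1 Contribution

We give an effective version of Serra's theorem for split disjunctions. Among the multipliers with negative reduced cost, our *ray rule* selects the one that becomes attractive first as a point travels from $\bar x$ toward $p$. For almost all data, provided that $p\in\mathrm P^k$ has positive nonbasic coordinates, every pivot improves the cut. The last cut is the unique optimal one and defines a facet (Theorem 1).

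Our main result is Theorem 2. Take an optimal tableau with $n$ nonbasic variables and $m$ constraints, scaled as in Section 3. Perturb its right-hand side and the row of $x_k$ by noise of size $\sigma\le1/\sqrt m$. Fix the nonbasic coordinates of $p$ beforehand, positive and of norm at most $R$, where $R\ge 1$. Counting the runs in which $p\in\mathrm P^k$, the expected number of pivots is

$$
O\!\left(m^3\sqrt n\;\sigma^{-3}\sqrt{R/\bar f}\right),\qquad \bar f=\min\{\bar x_k,1-\bar x_k\}.
$$

Only $m$ numbers are random. The rest of the tableau may be sparse or singular, and no condition number of another basis appears in the bound.

The cut generator can also add the noise itself. For bounded instances, this gives a valid cut that is supporting up to a tolerance, and $p$ may then depend on the data (Corollary 1). We do not obtain a polynomial worst-case bound for the exact problem. Theorem 3 shows that the ray rule has none.

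### 1.2 Organization

Section 2 presents the ray rule, and Section 3 bounds its number of pivots. Section 4 compares the results with earlier work. Section 5 treats unperturbed instances, and Section 6 concludes.

## 2 Cut Generation along the Ray

We use the nonbasic slacks of the optimal basis as coordinates, so that $\bar x=0$, and we write $z$ for the split variable. With $N=\{1,\dots,n\}$ and $B=\{n+1,\dots,m\}$, the optimal tableau is

$$
s_j(x)=x_j\ \ (j\in N),\qquad s_i(x)=b_i+a_i^Tx\ \ (i\in B),\qquad z(x)=\bar z+\pi^Tx. \tag{1}
$$

We set $a_j=e_j$ and $b_j=0$ for $j\in N$, and assume $m>n$ and $0<\bar z<1$. The *rows* $s_l\ge0$ are the constraints other than the bounds on $z$. Hence $\mathrm P^k$ is the convex hull of the points that satisfy all rows and have $z\in\{0,1\}$. We assume throughout that $p>0$ in these coordinates, which holds for any interior point. All norms are Euclidean.

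Let $W(\pi)=\{w\in\mathbb R^m:\sum_lw_la_l=\pi\}$. Each $w\in W(\pi)$ gives an identity $z=f+\sum_lw_ls_l$, where $f=\bar z-b^Tw$. Writing $w=w^+-w^-$ for its positive and negative parts, define the affine function

$$
g_w=\sum_lw_l^+s_l-(1-f)z=\sum_lw_l^-s_l+f(z-1). \tag{2}
$$

The two expressions show that $g_w\ge0$ is valid for $\mathrm P^k$. If $g_w(0)<0$, they also force $0<f<1$. In that case, dividing $(w^+,w^-,1-f,f)$ by $-g_w(0)$ gives feasible multipliers $(u,v,u_0,v_0)$ for the RP-CGLP. The objective value is $\zeta=-g_w(p)/g_w(0)$, and for $p\in\mathrm P^k$ the cut crosses the segment at $\theta_wp$, where $\theta_w=1/(1+\zeta)\in(0,1]$.

Let $\phi_t(y)=(1-t)y^++ty^-$. Averaging the expressions in (2) with weights $1-t$ and $t$ gives

$$
g_w(x)=\sum_ls_l(x)\,\phi_t(w_l)-t(1-t)\qquad\text{for }t=z(x). \tag{3}
$$

A *chord* through $x$ with ratio $t\in(0,1)$ is a pair of points $y^0=x-th$ and $y^1=x+(1-t)h$, with $h\in\mathbb R^n$. For any chord and any $w\in W(\pi)$, expanding the slacks gives

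$$
\sum_ls_l(x)\,\phi_t(w_l)=t(1-t)\pi^Th+\sum_l\left[(1-t)w_l^+s_l(y^0)+t\,w_l^-s_l(y^1)\right]. \tag{4}
$$

The chord is *feasible* if both endpoints satisfy all rows. Its *contact set* is $S=(S^+,S^-)$, where $S^+$ and $S^-$ are the rows tight at $y^0$ and $y^1$, respectively. Define

$$
E_S(\pi)=\{w\in W(\pi):\ w_l>0\Rightarrow l\in S^+,\ \ w_l<0\Rightarrow l\in S^-\}.
$$

If the chord is feasible and $E_S(\pi)\neq\emptyset$, then $E_S(\pi)$ is exactly the set of minimizers of the left-hand side of (4) over $W(\pi)$.

We call the data *regular* if the following conditions hold.

- **(R1)** $\pi$ is not in the span of fewer than $n$ of the vectors $a_l$.
- **(R2)** $b_i>0$ for $i\in B$, $s_l(p)>0$ for all $l$, and $0<z(p)<1$.
- **(R3)** For $\theta\in(0,1]$, every chord through $\theta p$ with ratio $z(\theta p)$ has at most $n+1$ rows in its contact set, and at most $n$ if $\pi^Th=1$.

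Under (R2), no row is tight at both ends of such a chord.

We identify an LP basis with its set $J$ of $n$ nonbasic slacks. The tableau row of $z$ is the unique $w\in W(\pi)$ supported on $J$. By (R1), $J$ splits into $M_1=\{j:w_j>0\}$ and $M_2=\{j:w_j<0\}$. For each remaining tableau row $s_i+\sum_{j\in J}\bar a_{ij}s_j=\bar a_{i0}$, define the affine functions

$$
\rho_i^+=\bar a_{i0}(1-z)-\sum_{j\in M_2}\bar a_{ij}s_j,\qquad
\rho_i^-=\bar a_{i0}z-\sum_{j\in M_1}\bar a_{ij}s_j .
$$

**Lemma 1** *Assume (R1), and let $t=z(x)\in(0,1)$. A unique chord through $x$ with ratio $t$ has the rows of $M_1$ tight at $y^0$ and those of $M_2$ tight at $y^1$. It depends continuously on $x$ and satisfies*

$$
\rho_i^+(x)=(1-t)s_i(y^0),\qquad \rho_i^-(x)=t\,s_i(y^1),\qquad g_w(x)=t(1-t)(\pi^Th-1).
$$

*Moreover, let $w'=w\pm\gamma\big(e_i+\sum_{j\in J}\bar a_{ij}e_j\big)$ with $\gamma\ge0$. If no coordinate in $J$ changes sign, then $g_{w'}=g_w+\gamma\rho_i^\pm$.*

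*Proof* The conditions on the chord are $n$ independent linear equations in $h$. Since $x=(1-t)y^0+ty^1$, we have $s_j(x)=(1-t)s_j(y^0)$ for $j\in M_2$ and $s_j(x)=ts_j(y^1)$ for $j\in M_1$. Evaluating tableau row $i$ at $y^0$ and at $y^1$ gives the first two formulas.

In (4), the terms indexed by $J$ in the last sum vanish for both $w$ and $w'$. Together with (3), this gives the third formula. It also gives $g_{w'}=g_w+\gamma\rho_i^\pm$ on the open set $0<z<1$, and both sides are affine. □

We call this the chord of $J$ at $x$. The reduced costs of $u_i$ and $v_i$ in Theorem 3 of Serra (2020) are

$$
\zeta\rho_i^\pm(0)+\rho_i^\pm(p)=(1+\zeta)\,\rho_i^\pm(\theta_wp).
$$

The **ray rule** starts from $J=N$ and repeats the following steps.

1. If $\rho_i^\pm(\theta_wp)\ge0$ for all $i\notin J$ and both signs, stop.
2. Among the functions $\theta\mapsto\rho_i^\pm(\theta p)$ that are negative at $\theta_w$, choose the one with the smallest zero $\theta'$.
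3. Increase $\gamma$ in Lemma 1 until a coordinate $l\in J$ of $w'$ vanishes, and replace $l$ by $i$ in $J$.

An iteration is one pivot in the LP tableau and takes $O(mn)$ arithmetic operations.

**Theorem 1** *Suppose that the data are regular and $p\in\mathrm P^k$. Then the ray rule is well defined, every basis it visits yields a cut separating $\bar x$, and every pivot strictly decreases the RP-CGLP objective. The last cut is the only optimal cut. It defines a facet of $\mathrm P^k$ whose relative interior contains the first point of $\mathrm P^k$ on the segment from $\bar x$ to $p$.*

*Proof* We maintain that $g_w(0)<0$ and that all $\rho_i^\pm(\theta p)$ are nonnegative for some $\theta\in[0,\theta_w)$. For $J=N$, we have $g_w(0)=-\bar z(1-\bar z)$, $\rho_i^+(0)=(1-\bar z)b_i>0$, and $\rho_i^-(0)=\bar zb_i>0$. We may therefore take $\theta$ small and positive.

Suppose that the rule does not stop, and let $\rho$ be the chosen function. Then $\theta'\in[\theta,\theta_w)$, and all $\rho_i^\pm(\theta'p)$ are nonnegative. Hence the chord of $J$ at $\theta'p$ is feasible. By (R3), its contact set $S$ consists of exactly the rows $J\cup\{i\}$.

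The set $E_S(\pi)$ minimizes a sum in (3) with positive weights, so it is bounded. It is thus a segment $[w,w']$, and Step 3 finds $w'$ with $\gamma>0$. By (R1), the support of $w'$ is a basis $J'$. The chords of $J$ and $J'$ at $\theta'p$ coincide, so the functions $\rho_i^\pm$ of $J'$ are nonnegative there.

Lemma 1 gives $g_{w'}(\theta_wp)=\gamma\rho(\theta_wp)<0$, whereas $g_{w'}(p)\ge0$ by validity. Therefore $g_{w'}$ increases along the segment, $g_{w'}(0)<0$, and $\theta_{w'}>\theta_w$. The invariant is preserved, the objective decreases, and no basis repeats.

At termination, let $x^*=\theta_wp$. The chord of $J$ at $x^*$ is feasible and has $\pi^Th=1$. By (R3), only the rows in $J$ are tight, each at one endpoint. Consequently, the chord of $J$ is feasible at every $x$ near $x^*$. If such a point has $g_w(x)\ge0$, then $\pi^Th\ge1$. Replacing $h$ by $h/\pi^Th$ gives a feasible chord with $z(y^0)=0$ and $z(y^1)=1$, so $x\in\mathrm P^k$.

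Thus $\mathrm P^k$ coincides with the half-space $g_w\ge0$ near $x^*$, which proves the statement about the facet. A feasible cut with objective value $\zeta'$ has slack $\theta_w(1+\zeta')-1\ge0$ at $x^*$. Hence $\zeta'\ge\zeta$. Equality makes that cut active at $x^*$, and then it is a positive multiple of $g_w$. □

## 3 The Number of Pivots

We now define the smoothed model. An adversary chooses

- vectors $a_i$ with $\|a_i\|\le1$ for $i\in B$;
- a value $\bar z\in(0,1)$, for which we write $\bar f=\min\{\bar z,1-\bar z\}$;
- a point $p>0$ with $\|p\|\le R$, where $R\ge1$.

For $0<\sigma\le1/\sqrt m$, the remaining entries of (1) are drawn independently:

- $\pi$ is Gaussian with covariance $\sigma^2I$ and a mean of norm at most 1;
- each $b_i$ has a density on $[0,1]$ bounded by $1/\sigma$.

The adversary also chooses this mean and these densities. The LP objective is kept fixed in the nonbasic coordinates, so $\bar x$ remains optimal. Let $Y$ be the number of pivots of the ray rule if $p\in\mathrm P^k$, and let $Y=0$ otherwise.

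**Lemma 2** *Almost every $(\pi,b)$ with $b_i\ge0$ for $i\in B$ and $p\in\mathrm P^k$ is regular.*

*Proof* Conditions (R1) and (R2) exclude only finitely many hyperplanes. Fix $\pi$ satisfying (R1) and $0<z(p)<1$. Fix also disjoint sets $S^+,S^-$ with $r$ rows in $N$ and $r'$ rows in $B$ in total.

Suppose that these rows are tight at the respective ends of a chord as in (R3). Each tight row $j\in N$ determines $h_j$ as a smooth function of $\theta$. Each tight row $i\in B$ determines $b_i$ as a smooth function of $(\theta,h)$. Hence these $r'$ entries of $b$ lie in a smooth image of a set of dimension $n+1-r$. If $r+r'=n+2$, that image is null.

Now let $r+r'=n+1$ and $\pi^Th=1$. If $r<n$, this equation determines one more coordinate of $h$, because (R1) makes every $\pi_j$ nonzero. If $r=n$, then $\pi^Th$ is a rational function of $\theta$ that vanishes at $0$, so it equals 1 only finitely often. In both cases the dimension drops to $r'-1$, and the image is again null. □

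The proof of the bound has two parts. Noise in $b$ limits the total movement of $w$, and noise in $\pi$ limits how often a coordinate can reach zero during that movement. A complication is that $\pi$ also determines $z(p)$, and hence the weights in (3). We first remove this dependence.

Fix a number $t_1\in(0,1)$, later set to $z(p)$, and define

$$
t(\theta)=(1-\theta)\bar z+\theta t_1,\qquad \tau=\min\{\bar f,t_1,1-t_1\},\qquad
L_\theta(w)=\sum_ls_l(\theta p)\,\phi_{t(\theta)}(w_l).
$$

For any $\pi$ and $w\in W(\pi)$, the identity $\phi_t(y)=y^+-ty$ gives

$$
L_\theta(w)=\sum_ls_l(\theta p)w_l^+-t(\theta)b^Tw-\theta\,t(\theta)\pi^Tp. \tag{5}
$$

Hence $L_\theta$ equals $L_0+\theta M$ on $W(\pi)$, up to a term independent of $w$, where $M=L_1-L_0$.

A *pattern* is a pair $S=(S^+,S^-)$ of disjoint sets with $n+1$ rows in total, of rank $n$. Let $\delta\ne0$ be supported on these rows and satisfy $\sum_l\delta_la_l=0$. It is unique up to scale, and $E_S(\pi)$ lies on a line with direction $\delta$. By (5), the slope of $L_\theta$ along $E_S(\pi)$ is

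$$
D_S(\theta,b)=\sum_{l\in S^+}\delta_ls_l(\theta p)-t(\theta)b^T\delta .
$$

This function is affine in $\theta$ and in $b$ separately. We call $S$ *critical* for $b$ if

- $s_l(p)>0$ for all $l$;
- $D_S(\cdot,b)$ is nonconstant and has a zero $\theta_S\in(0,1)$;
- $S$ is the contact set of a feasible chord through $\theta_Sp$ with ratio $t(\theta_S)$.

For fixed $t_1$, criticality does not depend on $\pi$. When $t_1=z(p)$, the contact set of each pivot in Theorem 1 is critical, because $D_S(\theta,b)$ is a nonzero multiple of $\rho(\theta p)$. Different pivots have different patterns, since $E_S(\pi)=[w,w']$ determines the two bases.

Let $K=\{w:\sum_{i\in B}b_i|w_i|\le3\}$. Define $V_l(\pi,b)$ as the sum, over the critical patterns, of the length of the range of $w_l$ on $E_S(\pi)\cap K$. Let $\mathcal B$ be the event that $b_i\ge2^{-m}$ for all $i\in B$.

**Lemma 3** *If $\pi$ satisfies (R1) and $\|\pi\|\le9$, then for each $i\in B$,*

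$$
\mathbb E_b\left[V_i(\pi,b)\mathbf 1_{\mathcal B}\right]\le T:=18\,m\,\sigma^{-1}\sqrt{R/\tau}.
$$

*Proof* Fix the other entries of $b$, and let $y=b_i$ vary in $[\epsilon,1]$, where $\epsilon=2^{-m}$. Let $I_S$ be the set of values of $y$ for which $S$ is critical and $w_i$ is nonconstant on $E_S(\pi)\cap K$. For $y\in I_S$, let $\ell_S(y)$ and $\mu_S(y)$ be the lengths of the ranges of $w_i$ and of $M$ on that segment.

For a fixed $y$, two such patterns cannot share the value $\theta_S$. Otherwise their sets $E_S(\pi)$ would coincide, being the minimizers of the same function. By (R1), a relative interior point of this segment has $n+1$ nonzero coordinates, and their signs determine the pattern.

*Varying $\theta$.* If $w$ minimizes $L_\theta$, $w'$ minimizes $L_{\theta'}$, and $\theta<\theta'$, then $M(w)\ge M(w')$. The ranges of $M$ for different patterns therefore have disjoint interiors.

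On $K$, we have $M\ge-L_0\ge-3$. For an upper bound, compare a minimizer $w$ with $w^N=(\pi,0)$. Since $L_0(w^N)=0\le L_0(w)$, optimality gives $M(w)\le M(w^N)\le\sum_jp_j|\pi_j|\le9R$. Hence

$$
\sum_{S:\,y\in I_S}\mu_S(y)\le12R. \tag{6}
$$

*Varying $y$.* For fixed $\theta$, the function $L_\theta(w)$ is $y\,\phi_{t(\theta)}(w_i)$ plus terms independent of $y$. Thus $\phi_{t(\theta)}(w_i)$ at a minimizer cannot increase when $y$ increases.

Consider the pairs $(S,y)$ with $y\in I_S$ and $\theta_S(y)=\theta$. Among those with $i\in S^+$, the ranges of $|w_i|$ have disjoint interiors, and likewise among those with $i\in S^-$. A value $\omega>0$ in such a range satisfies $\omega\le3/\epsilon$ and $y\le\min\{1,3/\omega\}$. Therefore

$$
\sum_{(S,y):\,\theta_S(y)=\theta}y\,\ell_S(y)\le2\int_0^{3/\epsilon}\min\{1,3/\omega\}\,d\omega=6\ln(e/\epsilon). \tag{7}
$$

*Combining the two.* We have $|\partial_yD_S|\ge\tau|\delta_i|$ and $\ell_S/\mu_S=|\delta_i|/|\partial_\theta D_S|$. Differentiating $D_S(\theta_S(y),b)=0$ gives

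$$
|\theta_S'(y)|\ge\tau\,\ell_S(y)/\mu_S(y)>0\qquad(y\in I_S).
$$

As a nonconstant quotient of two affine functions, $\theta_S$ is injective on $I_S$. The Cauchy–Schwarz inequality yields

$$
\sum_S\int_{I_S}\ell_S\,dy\le
\left(\sum_S\int_{I_S}\frac{\mu_S}{y}\,dy\right)^{1/2}
\left(\frac1\tau\sum_S\int_{I_S}y\,\ell_S\,|\theta_S'|\,dy\right)^{1/2}.
$$

By (6), the first sum is at most $12R\ln(1/\epsilon)$. After the substitution $\theta=\theta_S(y)$, inequality (7) bounds the second sum by $6\ln(e/\epsilon)$. The right-hand side is thus at most $9\sqrt{R/\tau}\,\ln(e/\epsilon)\le18m\sqrt{R/\tau}$. Multiplying by the density bound $1/\sigma$ completes the proof. □

For $j\in N$, we have $w_j=\pi_j-\sum_{i\in B}a_{ij}w_i$, so $V_j\le\sum_{i\in B}|a_{ij}|V_i$. Lemma 3 therefore extends to every row $l$, with a bound $T_l$ in place of $T$ such that

$$
\sum_lT_l\le2m\sqrt n\,T. \tag{8}
$$

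We next pass from movement to counting. For a row $l$ and a sign $\varepsilon$, let $X_{l,\varepsilon}(\pi,b)$ count the critical patterns with $l\in S^\varepsilon$ for which $E_S(\pi)$ contains a point satisfying $w_l=0$ and $\sum_{i\in B}b_i|w_i|\le2$.

**Lemma 4** *Let $\pi'$ be independent of $b$ and have a Lipschitz density $\psi$ on $\mathbb R^n$. Then*

$$
\mathbb E\left[X_{l,\varepsilon}(\pi',b)\,\mathbf 1_{\mathcal B}\,\mathbf 1_{\|\pi'\|\le8}\right]\le T_l\left(1+\int|a_l^T\nabla\psi|\right).
$$

*Proof* Suppose that $S$ is counted by $X_{l,\varepsilon}(\pi-\varepsilon\lambda a_l,b)$ through a point $w$, where $\lambda\in[0,1]$. Since $b_l\le 1$, the point $w+\varepsilon\lambda e_l$ lies in $E_S(\pi)\cap K$. Its $l$-th coordinate is $\varepsilon\lambda$. Consequently,

$$
\int_0^1X_{l,\varepsilon}(\pi-\varepsilon\lambda a_l,b)\,d\lambda\le V_l(\pi,b).
$$

Let $\chi(\pi')=\mathbf 1_{\|\pi'\|\le8}\,\mathbb E_b[X_{l,\varepsilon}(\pi',b)\mathbf 1_{\mathcal B}]$. Then $\int_0^1\chi(\pi-\varepsilon\lambda a_l)\,d\lambda\le T_l$ for almost every $\pi$. This follows from Lemma 3 if $\|\pi\|\le9$, and the integrand is zero otherwise. By translation invariance,

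$$
\int\chi\psi=\int\!\!\int_0^1(\chi\psi)(\pi-\varepsilon\lambda a_l)\,d\lambda\,d\pi
\le T_l\int\max_{0\le\lambda\le1}\psi(\pi-\varepsilon\lambda a_l)\,d\pi .
$$

For almost every $\pi$, the maximum is at most $\psi(\pi)+\int_0^1|a_l^T\nabla\psi(\pi-\varepsilon\lambda a_l)|\,d\lambda$. Integrating over $\pi$ proves the claim. □

Fixing $z(p)$ confines $\pi$ to a hyperplane, so Lemma 4 does not apply to $\pi$ itself. We recover the missing dimension by a random scaling, which is used only in the analysis. Let $\hat p=p/\|p\|$ and $\nu=\pi^T\hat p$. Let $\Lambda$ be independent of the data, with the symmetric triangular density $\kappa$ on $[1,2]$.

**Lemma 5** *Conditioned on a value of $\nu$ with $0<|\nu|\le4$, the vector $\Lambda\pi$ has a Lipschitz density $\psi$ such that, whenever $\|a\|\le1$,*

$$
1+\int|a^T\nabla\psi|\le\frac{15}{\sigma|\nu|}.
$$

*Proof* Write $\pi=\nu\hat p+\xi$, where $\xi=\bar\xi+\sigma G$, $\|\bar\xi\|\le1$, and $G$ is a standard Gaussian in $\hat p^\perp$. Let $\Gamma$ be the density of $\xi$. At the point $\nu'\hat p+\xi'$,

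$$
\psi=|\nu|^{-1}\kappa(\Lambda)\Lambda^{1-n}\,\Gamma(\xi'/\Lambda),\qquad\text{where }\Lambda=\nu'/\nu .
$$

This function is Lipschitz. For a unit vector $e\perp\hat p$, we have $|e^T\nabla\psi|=\psi\,|e^TG|/(\sigma\Lambda)$, whose integral is at most $1/\sigma$. In the remaining direction,

$$
\hat p^T\nabla\psi=\frac\psi\nu\left[\frac{\kappa'(\Lambda)}{\kappa(\Lambda)}+\frac{\|G\|^2-(n-1)+\bar\xi^TG/\sigma}{\Lambda}\right].
$$

Since $\int|\kappa'|=4$ and $\|G\|^2$ has variance $2(n-1)$, the integral of its absolute value is at most $(4+\sqrt{2n}+1/\sigma)/|\nu|\le7/(\sigma|\nu|)$. Finally, $1+1/\sigma\le8/(\sigma|\nu|)$. □

**Theorem 2** *In the smoothed model, the conclusions of Theorem 1 hold almost surely on the event $p\in\mathrm P^k$, and*

$$
\mathbb E[Y]=O\!\left(m^3\sqrt n\;\sigma^{-3}\sqrt{R/\bar f}\right).
$$

*Proof* The first statement follows from Lemma 2. Since no basis repeats, $Y\le2^m$ almost surely.

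A standard Gaussian in $\mathbb R^n$ has norm above $3\sqrt m$ with probability at most $e^{-2m}$. The same bound therefore holds for the event $\|\pi\|>4$. The event $\mathcal B$ fails with probability at most $m2^{-m}/\sigma$. Together, these cases contribute at most $1+m/\sigma$ to $\mathbb E[Y]$. It remains to consider $Y'=Y\mathbf 1_{\mathcal B}\mathbf 1_{\|\pi\|\le4}$.

Condition on $\nu$, which fixes $z(p)=\bar z+\nu\|p\|$. We may assume that $0<|\nu|\le4$ and $0<z(p)<1$, and we set $t_1=z(p)$.

Consider a pivot from $w$ to $w'$ with pattern $S$, in which row $l\in S^\varepsilon$ leaves $J$. Since $g_{w'}(0)<0$, equation (3) gives

$$
\bar f\sum_{i\in B}b_i|w_i'|<\bar z(1-\bar z)\le\bar f .
$$

Hence $\Lambda w'\in E_S(\Lambda\pi)$ shows that $S$ is counted by $X_{l,\varepsilon}(\Lambda\pi,b)$. It follows that $Y\le\sum_{l,\varepsilon}X_{l,\varepsilon}(\Lambda\pi,b)$. Lemmas 4 and 5 and inequality (8) now give

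$$
\mathbb E[Y'\mid\nu]\le\min\left\{2^m,\frac{C}{|\nu|\sqrt\tau}\right\},\qquad C=O\!\left(m^2\sqrt{nR}\,\sigma^{-2}\right).
$$

Let $\nu_0=0$, and let $\nu_1$ and $\nu_2$ be the values of $\nu$ at which $z(p)$ equals $0$ and $1$. We claim that

$$
\frac1{|\nu|\sqrt\tau}\le\sqrt{\frac2{\bar f}}\ \sum_{r=0}^2\frac1{|\nu-\nu_r|}.
$$

This is clear if $\tau\ge\bar f/2$. Otherwise, $\tau=\|p\|\,|\nu-\nu_r|$ for some $r\in\{1,2\}$, and $\|p\|\,|\nu|\ge\bar f/2>\tau$. Thus $|\nu|\ge|\nu-\nu_r|$ and $|\nu|\tau\ge(\bar f/2)|\nu-\nu_r|$. Multiplying these two inequalities proves the claim.

The density of $\nu$ is at most $1/\sigma$. With $C'=C\sqrt{2/\bar f}$, we therefore have

$$
\mathbb E\min\left\{2^m,\frac{C'}{|\nu-\nu_r|}\right\}\le1+\int_1^{2^m}\frac{2C'}{\sigma y}\,dy\le1+\frac{2C'm}\sigma .
$$

Summing over $r$ gives the bound. □

If the body of the tableau is also random, independently of $\pi$ and $b$, and its rows have norm at most 1, the theorem still applies by conditioning on it.

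## 4 Related Work

### 4.1 Cut Generation

Formulations that select the same cuts as the RP-CGLP go back to Balas and Perregaard (2002). Conforti and Wolsey (2019) and Brandenberg and Stursberg (2021) study when formulations of this kind give facets. The facet statement in Theorem 1 is another genericity result, with $p$ fixed and the instance generic. What we add is a bound on the tableau pivots that reach the facet.

The correspondence between CGLP bases and LP bases is due to Balas and Perregaard (2003), and Balas and Bonami (2009) describe an implementation. Maximizing $\pi^Th$ over feasible chords is the Membership Linear Program of Bonami (2012) in other variables, and (4) expresses its duality. The ray rule applies the parametric method of Gass and Saaty (1955) to that program along the segment. Separating points on such a segment is also the idea of the in-out method of Fischetti and Salvagnin (2010).

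### 4.2 Smoothed Analysis

The polynomial bounds of Spielman and Teng (2004) and Bach and Huiberts (2025) assume independent noise in every entry of the constraint matrix. A CGLP does not fit that assumption, even when the LP does, because it contains two identical copies of the LP matrix.

Kelner and Spielman (2006) and Bach et al. (2025) use randomness in the right-hand side and the objective. From these works and Bach and Huiberts (2025), we take the plan of showing that the path is short and that its steps are rarely small. Applied to the CGLP itself, however, their perturbations move the bounds on $u$ and $v$ independently, so the vertices are no longer tableau rows.

Our noise preserves the correspondence with the tableau, and our rule has no random auxiliary objective. The price is that the objective is bilinear in $\theta$ and $b$ and also depends on $\pi$. Lemmas 3 and 5 handle these two effects.

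## 5 Parameterizing the Cut Generator

In Theorem 2, the point $p$ is chosen before the noise. In practice it is computed from the instance. We can allow this by choosing $p$ first and letting the cut generator add the noise, at the cost of a tolerance, as in Bach et al. (2025).

For $\eta>0$, let $Q_\eta=\{x\ge0:s_i(x)\ge-\eta\ \ \forall i\in B\}$, and define

$$
\mathrm P^k_\eta=\operatorname{conv}\{x\in Q_\eta:\ z(x)\in[0,2\eta]\cup[1-2\eta,1]\}\supseteq\mathrm P^k .
$$

**Corollary 1** *Let (1) be an optimal tableau, possibly degenerate, scaled so that $\|a_i\|\le1$, $b_i\le1/2$, and $\|\pi\|\le1/2$. Let $p\in\mathrm P^k$ with $p>0$, and let*

$$
0<\eta\le\tfrac14\min\{\bar f,z(p),1-z(p)\}.
$$

*Suppose that $\|x\|\le R$ on $Q_\eta$, where $R\ge1$. Then a randomized use of the ray rule takes $O(m^5(R/\eta)^{7/2})$ pivots in expectation. It almost surely returns a cut that is valid for $\mathrm P^k$, separates $\bar x$, and is active at a point of $\mathrm P^k_\eta$ on the segment from $\bar x$ to $p$.*

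*Proof* Let $\sigma=\eta/(3\sqrt mR)$. Add an independent uniform sample from $[0,\eta]$ to each $b_i$, and replace $z$ by

$$
z'(x)=\frac{z(x)-\eta}{1-2\eta}+\sigma G^Tx,
$$

where $G$ is a standard Gaussian in $\mathbb R^n$. The new data follow the model of Section 3, with fractionality at least $\eta$. We condition on $\|G\|\le3\sqrt m$, which at most doubles the expectation in Theorem 2.

On $Q_\eta$, we now have $|\sigma G^Tx|\le\eta$. Hence $z=0$ implies $z'\le0$, and $z=1$ implies $z'\ge1$. Also, $0<z'(p)<1$. Shortening the segment that expresses $p$ as a point of $\mathrm P^k$ shows that $p$ lies in the new hull. Theorem 2 therefore gives the pivot bound.

The last cut has $0<f<1$. By (2), it holds at every point that satisfies the relaxed rows and has $z'\le0$ or $z'\ge1$, so it is valid for $\mathrm P^k$. By Theorem 1, it separates $\bar x$ and is active at a point of the segment in the new hull. On $Q_\eta$, the equations $z'=0$ and $z'=1$ imply $z\in[0,2\eta]$ and $z\in[1-2\eta,1]$, respectively. That point is thus in $\mathrm P^k_\eta$. □

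In particular, no inequality that is valid for $\mathrm P^k_\eta$ and separates $\bar x$ has a better RP-CGLP objective value than this cut.

Regularity alone does not give a polynomial bound. To show this, we use the Goldfarb cube, a $d$-dimensional polytope with $2d$ facets that has a planar projection with $2^d$ vertices (Amenta and Ziegler, 1999).

**Theorem 3** *For each $d\ge3$, there are regular data with $n=2d$, $m=4d$, and $p\in\mathrm P^k$ on which the ray rule takes at least $2^{d-2}-1$ pivots.*

*Proof* Place the centroid of a Goldfarb cube at the origin, and write the cube as $H=\{v:1+c_i^Tv\ge0\ \ \forall i\in B\}$. Minkowski's centroid inclusion $-H\subseteq dH$ gives $c_i^Tv\le d$ on $H$.

Let $(v_1,v_2)$ be the projection with $2^d$ vertices. At most two of its edges are vertical. After reflections, we may thus assume that its upper boundary $F$ has at least $2^{d-2}$ pieces over $[0,\omega]$, where $\omega=\max_Hv_1$. Adding a multiple of $v_1$ to $v_2$ makes $F$ strictly increasing.

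Set $\bar z=t=1/(d+1)$, $a_i=(c_i,-c_i)$, $b_i=1-t$, $\pi=\lambda(e_2,-e_2)$, and $p=t(1-t)(q,q)$, with $\lambda>0$ and $q>0$ to be chosen. Along the segment, $z=t$ and $s_i=b_i$ for $i\in B$. For feasible chords with $h=(h',h'')$, the difference $v=h'-h''$ ranges over the points of $H$ with $|v_j|\le\theta q_j$ for all $j$. By (3), (4), and LP duality,

$$
\min_{w\in W(\pi)}g_w(\theta p)=t(1-t)\Big(\lambda\max\{v_2:v\in H,\ |v_j|\le\theta q_j\ \forall j\}-1\Big).
$$

Take $q_1=\omega$, and choose $\theta_0$ so that $\theta_0\omega$ is inside the first piece of $F$. Make the other $q_j$ large enough to be redundant for $\theta\ge\theta_0$. The maximum then equals $F(\theta\omega)$ on $[\theta_0,1]$. Choose $\lambda$ so that the displayed function vanishes inside the last piece. It has at least $2^{d-2}-1$ breakpoints with negative value, and it is positive at $\theta=1$.

Both properties survive small changes of $(\pi,b)$. Indeed, the feasible chords form a bounded set with $h=0$ in its interior, so the optimal value is continuous in the data. Positivity at $\theta=1$ gives a feasible chord through $p$ with $\pi^Th>1$, and hence $p\in\mathrm P^k$. By Lemma 2, we can choose the perturbed data to be regular.

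The bases visited by the ray rule minimize $g_w(\theta p)$ on consecutive intervals that cover the segment up to $\mathrm P^k$. Each breakpoint therefore requires a pivot. □

## 6 Conclusion

For split disjunctions, the cut described by Serra's theorem can be reached by improving pivots in the LP tableau. The expected number of pivots is polynomial in the parameters of Theorem 2 when one row and the right-hand side of the optimal tableau are perturbed. The cut is then almost surely a facet. For bounded instances without noise, the same analysis gives a valid cut that is supporting up to a tolerance.

Several questions remain. Our model perturbs the optimal tableau, and we have not analyzed noise added before the LP is solved. The ray rule stops each step at the first sign change, whereas the method of Balas and Perregaard allows longer steps. We have not optimized the exponents or tested the rule computationally. Finally, Theorem 3 concerns only the ray rule, and it leaves open whether another improving rule is polynomial in the worst case.

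## References

Amenta N, Ziegler GM (1999) Deformed products and maximal shadows of polytopes. Contemporary Mathematics 223:57–90

Bach E, Huiberts S (2025) Optimal smoothed analysis of the simplex method. In: Proceedings of FOCS 2025

Bach E, Black AE, Huiberts S, Kafer S (2025) Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613

Balas E, Bonami P (2009) Generating lift-and-project cuts from the LP simplex tableau: open source implementation and testing of new variants. Mathematical Programming Computation 1:165–199

Balas E, Perregaard M (2002) Lift-and-project for mixed 0–1 programming: recent progress. Discrete Applied Mathematics 123:129–154

Balas E, Perregaard M (2003) A precise correspondence between lift-and-project cuts, simple disjunctive cuts, and mixed integer Gomory cuts for 0–1 programming. Mathematical Programming 94:221–245

Balas E, Ceria S, Cornuéjols G (1993) A lift-and-project cutting plane algorithm for mixed 0–1 programs. Mathematical Programming 58:295–324

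Bonami P (2012) On optimizing over lift-and-project closures. Mathematical Programming Computation 4:151–179

Brandenberg R, Stursberg P (2021) Refined cut selection for Benders decomposition: applied to network capacity expansion problems. Mathematical Methods of Operations Research 94:383–412

Conforti M, Wolsey LA (2019) "Facet" separation with one linear program. Mathematical Programming 178:361–380

Fischetti M, Salvagnin D (2010) An in-out approach to disjunctive optimization. In: Proceedings of CPAIOR 2010, pp 136–140

Gass S, Saaty T (1955) The computational algorithm for the parametric objective function. Naval Research Logistics Quarterly 2:39–45

Kelner JA, Spielman DA (2006) A randomized polynomial-time simplex algorithm for linear programming. In: Proceedings of STOC 2006, pp 51–60

Serra T (2020) Reformulating the disjunctive cut generating linear program. Annals of Operations Research 295:363–384

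Spielman DA, Teng SH (2004) Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM 51(3):385–463
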